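\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{fullpage}
\usepackage{parskip}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\lap}{\texttt{Lap}}
\newcommand{\gum}{\texttt{Gumbel}}
\newcommand{\expo}{\texttt{Expo}}
\newcommand{\noise}{\texttt{Noise}}
\newcommand{\AT}{\texttt{AboveThreshold}}

\begin{document}

\title{A Short Proof of Concentrated Differential Privacy\\ for the Monotonic Sparse Vector Technique}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this work we revisit the privacy analysis of $\AT$, the basic step of the Sparse Vector Technique.
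\citet{durfee2023} proved that on monotonic queries it is $\frac12(\frac{\eps_1}{2}+\eps_2)^2$-zCDP under Laplace, exponential or Gumbel noise, where $\eps_1$ and $\eps_2$ calibrate the threshold noise and the query noise.
The Gumbel case had its own argument, through the exponential mechanism, and assumed $\eps_1=\eps_2$.
We give one self-contained proof for all three distributions in less than a page.
It rests on a single inequality, which limits how much an outcome can gain in probability when the threshold and the query values are raised.
The assumption $\eps_1=\eps_2$ turns out to be unnecessary.
\end{abstract}

\section{Introduction}

Many private computations need to find the first query in a long stream whose value reaches a threshold.
The $\AT$ algorithm does this by comparing noisy query values with a noisy threshold, at a privacy cost that does not grow with the length of the stream.
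It is usually called many times, so one wants its cost in a measure that composes well, such as zero-concentrated differential privacy (zCDP).

Often the queries are monotonic, meaning that one individual's data moves them all in the same direction.
An example is the stream of counts used by \citet{durfee2023} to estimate quantiles of unbounded data.
For such queries $\AT$ is $(\eps_1+\eps_2)$-differentially private, and the generic conversion of \citet{bun2016} makes it $\frac12(\eps_1+\eps_2)^2$-zCDP.
The main theorem of \citet[Theorem~1]{durfee2023} improves this to $\frac12(\frac{\eps_1}{2}+\eps_2)^2$.

\subsection{Our contributions}

We give a simpler proof of that theorem.
Collect the threshold and the query values into one vector of scores, and fix the outcome ``halt at query $k$''.
Raising the other queries cannot make this outcome more likely, while raising the threshold or query $k$ gains at most an exponential factor.
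This is our only lemma.
For monotonic queries of sensitivity one, the score vectors of two neighboring datasets can be ordered as $u\le v\le u+1$, and the algorithm behaves identically on $u$ and $u+1$.
Applying the lemma to each link of this chain traps the privacy loss in an interval of length $\eps_1+2\eps_2$, and a variance bound finishes the proof.

Since scores are only ever raised, we need to control shifts of the noise density in one direction only.
The Gumbel density satisfies the same one-directional bound as the Laplace and exponential densities, so nothing in the argument depends on which one is used.

The original proof, which is the only earlier proof of the full theorem that we know of, has the following parts.\footnote{Numbered results in other papers refer to their arXiv versions.}
It defines a one-sided privacy loss by nested maxima over the stream (Definition~A.1 there), and shows by a change of variables that this bounds the true loss for exponential and Laplace noise (Lemma~A.1).
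For Gumbel noise it derives the exact output probabilities from an equivalence with the peeling exponential mechanism (Lemma~3.3) and estimates their two factors separately (Lemma~A.2).
It then evaluates the one-sided loss on monotonic queries (Lemma~A.3), deduces range-boundedness (Corollary~A.2), and quotes a conversion to zCDP.
Our proof has no one-sided loss function, no formula for the output probabilities, no exponential mechanism and no split by noise type, and it quotes no privacy result.

It also gives slightly more.
Gumbel noise may be used with any $\eps_1,\eps_2$, the threshold and the queries may use different noise types, and the outcome in which no query passes is covered explicitly.

\subsection{Background literature}

The Sparse Vector Technique is due to \citet{dwork2009}.
Its classical privacy proof shifts the threshold and pays only for the query that passes, and our lemma is a form of that idea.
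The closest earlier argument is that of \citet[Theorem~5]{lyu2017} for monotonic queries with Laplace noise.
Its two cases, obtained from an integral formula for the output probabilities, are the Laplace instance of our inequalities~\eqref{eq:chain}.
For Laplace noise alone our saving is therefore modest: the two cases become one statement, and the integral is not needed.
The larger saving is in the theorem as a whole.

\citet{ding2023} showed that exponential noise can replace Laplace noise, and both their argument and Durfee's exploit the fact that the required shifts are non-negative.
\citet{chaturvedi2022} used Gumbel noise in threshold tests for streaming submodular maximization.
\citet{liu2024} allow all three distributions on the queries, but place a two-sided Lipschitz condition on the log-density of the threshold noise, which excludes Gumbel and exponential thresholds.
For the related problem of private selection, \citet{shekelyan2022} unify several noise distributions through a Lipschitz condition, and \citet[Proposition~2]{mckenna2020} use monotonicity and shift-invariance in the score vector to reduce privacy to one inequality.
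We take the same view of $\AT$, with the threshold as one more score.

Mechanisms whose privacy loss lies in an interval of given length were named range-bounded by \citet{durfee2019}.
Their zCDP guarantee is due to \citet{cesar2021}, and \citet{rogers2021} give a short derivation from the lemma of \citet{hoeffding1963}.
The last step of our proof is this conversion, carried out directly by the standard variance proof of Hoeffding's lemma.
We claim no novelty for that step.

\subsection{Organization}

Section~\ref{sec:prelim} contains the definitions and the one property of the noise that we use.
Section~\ref{sec:at} states the algorithm and proves the theorem.
Appendix~\ref{sec:general}, which the theorem does not depend on, recovers Durfee's bound for general queries from the same lemma.

\section{Preliminaries}\label{sec:prelim}

Fix a set $\cX$ of datasets with any symmetric neighboring relation, written $x\sim x'$.
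All mechanisms below have countably many outcomes.

\begin{definition}
A query $f:\cX\to\R$ has sensitivity $\Delta>0$ if $x\sim x'$ implies $|f(x)-f(x')|\le\Delta$.
\end{definition}

\begin{definition}[\citealp{dwork2006}]
A mechanism $M$ is $\eps$-DP if $\Pr[M(x)=k]\le e^{\eps}\Pr[M(x')=k]$ for all $x\sim x'$ and all outcomes $k$.
\end{definition}

For distributions $P,Q$ with a common support, the R\'enyi divergence of order $\alpha>1$ is
\[
D_\alpha(P\|Q)=\frac{1}{\alpha-1}\ln\sum_k P(k)^{\alpha}Q(k)^{1-\alpha},
\]
where the sum runs over that support.

\begin{definition}[\citealp{bun2016}]
A mechanism $M$ is $\rho$-zCDP if, whenever $x\sim x'$, the laws of $M(x)$ and $M(x')$ have a common support and $D_\alpha(M(x)\|M(x'))\le\rho\alpha$ for every $\alpha>1$.
\end{definition}

We write $\noise(b)$ for any of the following distributions of scale $b>0$.
\[
\renewcommand{\arraystretch}{1.4}
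\begin{array}{l|l|l}
 & \text{density } p(z) & b\,e^{z/b}\,p(z)\\ \hline
\lap(b) & \frac{1}{2b}\,e^{-|z|/b} & \frac12\,e^{2\min\{z,0\}/b}\\
\gum(b) & \frac1b\,e^{-z/b}\exp(-e^{-z/b}) & \exp(-e^{-z/b})\\
\expo(b) & \frac1b\,e^{-z/b}\,\mathbf 1\{z\ge0\} & \mathbf 1\{z\ge0\}
\end{array}
\]
Each function in the last column is non-decreasing. In other words,
\begin{equation}\label{eq:noise}
p(z-s)\le e^{s/b}\,p(z)\qquad\text{for all } z\in\R \text{ and } s\ge0.
\end{equation}

\section{Simplified Analysis for Sparse Vector Technique}\label{sec:at}

In this section we first describe $\AT$ in terms of its scores and bound the effect of raising them.
We then apply that bound twice to obtain the theorem.

\subsection{Above Threshold Algorithm}

The stream may be finite or infinite, $\eps_1,\eps_2>0$ are arbitrary, and all noise draws are independent.

\begin{algorithm}[H]
\caption{$\AT$}\label{algo:at}
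\begin{algorithmic}[1]
\REQUIRE Dataset $x$, threshold $T$, queries $f_1,f_2,\dots$ of sensitivity $\Delta$
\STATE $Y_0\gets T+\noise(\Delta/\eps_1)$
\FOR{$i=1,2,\dots$}
\STATE $Y_i\gets f_i(x)+\noise(\Delta/\eps_2)$
\STATE If $Y_i\ge Y_0$, report $\top$ and stop; otherwise report $\bot$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{definition}
The queries are monotonic if, for each pair $x\sim x'$, the differences $f_i(x')-f_i(x)$ are all non-negative or all non-positive.
\end{definition}

Dividing the queries, the threshold and the noise by $\Delta$ changes no comparison, so from now on $\Delta=1$.
We identify the output with the first index $k\ge1$ such that $Y_k\ge Y_0$, and write $k=\infty$ if there is none.
Its distribution depends only on the \emph{score vector}
\[
u=(u_0,u_1,u_2,\dots)=(T,f_1(x),f_2(x),\dots),
\]
and we denote it by $P_u$.
This makes sense for any real vector $u$.
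Inequalities between vectors are coordinatewise, and $u+c$ adds the constant $c$ to every score, including the threshold.
Doing so changes no comparison, so $P_{u+c}=P_u$.

\begin{lemma}\label{lem:raise}
If $u\le v$, then every outcome $k$ satisfies
\[
P_v(k)\le e^{\eps_1(v_0-u_0)}\,e^{\eps_2(v_k-u_k)}\,P_u(k),
\]
where the second factor is omitted for $k=\infty$.
\end{lemma}

\begin{proof}
We pass from $u$ to $v$ in three moves.
First raise all the query scores other than the $k$th.
For fixed noise, if the outcome is $k$ after this move then it was also $k$ before, because a query that fails with a higher score also fails with a lower one.
So the probability of $k$ does not increase.

Next raise the threshold from $u_0$ to $v_0$.
By~\eqref{eq:noise}, the new density of $Y_0$ is pointwise at most $e^{\eps_1(v_0-u_0)}$ times the old one.
The other $Y_i$ are independent of $Y_0$ and are unaffected, so the probability of any event grows by at most this factor.
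Finally, if $k<\infty$, raise the $k$th score, which for the same reason costs a factor of at most $e^{\eps_2(v_k-u_k)}$.
\end{proof}

\subsection{Simplified privacy analysis for monotonic queries}

The following is Theorem~1 of \citet{durfee2023}, without its restriction on Gumbel noise.

\begin{theorem}\label{thm:main}
Let $\eps_1,\eps_2>0$ and $\eps=\frac{\eps_1}{2}+\eps_2$.
On monotonic queries, Algorithm~\ref{algo:at} with $\lap$, $\gum$ or $\expo$ noise is $\frac12\eps^2$-zCDP.
\end{theorem}

\begin{proof}
Let $u,v$ be the score vectors of two neighboring datasets, so that $u_0=v_0$.
By monotonicity and the sensitivity bound, we can name them so that $u\le v\le u+1$.
Lemma~\ref{lem:raise}, applied to each of these two inequalities, gives
\begin{equation}\label{eq:chain}
P_v\le e^{\eps_2}P_u
\qquad\text{and}\qquad
P_u=P_{u+1}\le e^{\eps_1+\eps_2}P_v.
\end{equation}
Hence $P_u$ and $P_v$ have a common support, on which $L=\ln(P_u/P_v)$ lies in $[-\eps_2,\eps_1+\eps_2]$.
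Equivalently, $|L-\frac{\eps_1}{2}|\le\eps$.

For $\lambda\in\R$, put $\psi(\lambda)=\ln\sum_k P_v(k)e^{\lambda L(k)}$, summing over that support, and note that $\psi(0)=\psi(1)=0$.
As $L$ is bounded we may differentiate term by term.
Under the distribution proportional to $P_v e^{\lambda L}$, this gives
\[
\psi''(\lambda)=\operatorname{Var}[L]\le\mathbf E\big[(L-\tfrac{\eps_1}{2})^2\big]\le\eps^2 .
\]
So $\psi(\lambda)-\frac12\eps^2\lambda(\lambda-1)$ is concave and vanishes at $0$ and $1$, and is therefore non-positive outside $[0,1]$.
For $\alpha>1$, taking $\lambda=\alpha$ and $\lambda=1-\alpha$ yields
\[
D_\alpha(P_u\|P_v)=\frac{\psi(\alpha)}{\alpha-1}\le\tfrac12\eps^2\alpha
\qquad\text{and}\qquad
D_\alpha(P_v\|P_u)=\frac{\psi(1-\alpha)}{\alpha-1}\le\tfrac12\eps^2\alpha.\qedhere
\]
\end{proof}

Note that~\eqref{eq:chain} also contains the other two guarantees of \citet{durfee2023} for monotonic queries: the algorithm is $(\eps_1+\eps_2)$-DP and $(\eps_1+2\eps_2)$-range-bounded.
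The noise entered only through independence and~\eqref{eq:noise}, so each draw may have any density satisfying~\eqref{eq:noise} at its scale.

\appendix

\section{Generalized characterization}\label{sec:general}

Our proof bypasses the one-sided loss bound of \citet[Lemmas~A.1 and~A.2]{durfee2023}, which that paper also applies to queries that are not monotonic.
In this section we show that this bound follows from Lemma~\ref{lem:raise} too, for all three noise types and all $\eps_1,\eps_2$.
We keep $\Delta=1$ and write $t^+=\max\{t,0\}$.

\begin{corollary}
Let $u,v$ be the score vectors of $x\sim x'$, for queries that need not be monotonic.
Put $d_i=v_i-u_i$ and $\delta_k=\sup_{0\le i<k}d_i$.
Then every outcome $k$ satisfies
\[
P_u(k)\le e^{\eps_1\delta_k}\,e^{\eps_2(\delta_k-d_k)^+}\,P_v(k),
\]
where the second factor is omitted for $k=\infty$.
In particular, Algorithm~\ref{algo:at} is $(\eps_1+2\eps_2)$-DP.
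\end{corollary}

\begin{proof}
Discard the scores after the $k$th, since they do not affect the probability of outcome $k$.
Form $w$ from $u+\delta_k$ by raising the $k$th score to $v_k$ if it is smaller; for $k=\infty$, take $w=u+\delta_k$.
Raising the $k$th score can only make outcome $k$ more likely, so $P_u(k)=P_{u+\delta_k}(k)\le P_w(k)$.
By construction $v\le w$, with $w_0-v_0=\delta_k$ and, for finite $k$, $w_k-v_k=(\delta_k-d_k)^+$.
Lemma~\ref{lem:raise} now gives the inequality.
The last claim follows from $\delta_k\le1$ and $d_k\ge-1$.
\end{proof}

\end{document}
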